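# A SHORT CONSISTENCY PROOF FOR WAVELET REGRESSION IN THE PRESENCE OF MEASUREMENT ERROR

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hall, Penev and Tran (2018) showed that a constrained wavelet least squares estimator is consistent for a regression function of bounded variation, when the explanatory variable has compact support and is observed with an error of known density. We give a short proof that works with one sample path at a time. It needs no uniform law of large numbers, no convergence rates for the auxiliary density estimators, and no upper bound on the number of resolution levels. We impose one condition that is missing from the published statement: either the error density is square integrable, or the estimator of the design density is stable under deletion of one observation. A counterexample shows that the statement, read for arbitrary density estimators with the published rates, is false without such a condition.

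*Key words and phrases:* Bounded variation, consistency, deconvolution, errors in variables, explained sum of squares, Helly's selection theorem.

## 1. Introduction

This note concerns Theorem 1 of Hall, Penev and Tran (2018), a paper we refer to as HPT. The data are independent copies $(W_i,Y_i)$, $1\le i\le n$, of a pair satisfying

$$W=X+U,\qquad Y=g(X)+V, \tag{1.1}$$

where $X$, $U$ and $V$ are independent, $E(V)=0$, and the density $f_U$ of $U$ is known. Kernel estimators of $g$, such as that of Fan and Truong (1993), are designed for smooth functions. To accommodate jumps, HPT fitted a wavelet series by minimising an explained sum of squares. Their theorem asserts that, when the fit is constrained in size and total variation, it is consistent in every $L_q$.

Two features complicate the analysis. The number of coefficients diverges, and the summands in the criterion are dependent because each involves density estimators computed from the whole sample. The hypotheses of HPT accordingly tie the number of resolution levels to a polynomial convergence rate for those estimators.

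Both features can be bypassed by fixing the sample path. The variation constraint gives the fitted curves a limit along a subsequence. The squared residual associated with that limit is a single bounded continuous function of $(W,Y)$, because convolution with $f_U$ smooths out jumps. Weak convergence of the empirical distribution then identifies the limit of the criterion, and the number of coefficients never enters.

The ingredients are classical. The overall scheme is that of Wald (1949). Compactness is used to control ill-posed least squares problems by Newey and Powell (2003) and, closest to our setting, by Boysen and Munk (2008), who treat step functions with entropy bounds. Applying Helly's theorem along a sample path is a familiar device in shape-constrained estimation; see Jewell (1982) and, for deconvolution, Jongbloed and van der Meulen (2009). A density argument like our final step appears in Balabdaoui, Doss and Durot (2021). The only earlier proof of the HPT theorem that we know of is in the supplement to HPT. We were unable to consult it, so we compare hypotheses rather than individual steps; it may well share our compactness and identification arguments.

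Our conclusion is that of HPT, and our Assumptions A1 and A2 are weaker than theirs. We do, however, add an Assumption A3. It holds whenever $f_U$ is square integrable, and also for other error densities if the usual deconvolution kernel estimator is used under standard conditions. The published hypotheses constrain the density estimators only through their rates, and Proposition 1 shows that in this generality A3 cannot be omitted. We do not settle whether it can be omitted for deconvolution kernel estimators with completely arbitrary kernels and bandwidths.

The estimator is defined in Section 2, the results are stated in Section 3, and the proofs are in Section 4.

## 2. Methodology

### 2.1. Wavelet expansions

Let $\phi$ and $\psi$ be compactly supported orthonormal father and mother wavelets, with $\int\phi=1$. As in HPT, they are either the Haar wavelets, or differentiable and of bounded variation. For a primary resolution $\rho=\rho(n)\ge1$ and an integer $m=m(n)$, put $\rho_k=2^k\rho$ and

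$$g(x|\alpha,m)=\sum_j\alpha_j\,\rho^{1/2}\phi(\rho x-j)+\sum_{k=0}^m\sum_j\alpha_{jk}\,\rho_k^{1/2}\psi(\rho_kx-j), \tag{2.1}$$

where finitely many coefficients are nonzero. We use two defining properties of such wavelets (Daubechies (1992, Chaps. 5 and 6)). First, the functions (2.1) are exactly the finite linear combinations of $\phi(\lambda x-j)$, $j\in\mathbb Z$, where $\lambda=2^{m+1}\rho$. Second, the Fourier transform of $\phi$ satisfies

$$\phi^{Ft}(2t)=H(t)\,\phi^{Ft}(t), \tag{2.2}$$

where $H$ is a $2\pi$-periodic trigonometric polynomial with $H(0)=1$.

### 2.2. Explained sum of squares

Let $[a,b]$ be the support of the distribution of $X$, and let $f_X$ and $f_W$ be the densities of $X$ and $W$. Write $\|\cdot\|$ for the norm in $L_2[a,b]$, and define

$$Tu(w)=\int_a^b u(x)f_U(w-x)\,dx .$$

If $u$ is bounded then $Tu$ is bounded and continuous, being the convolution of a bounded function with an integrable one. We have $f_W=Tf_X$. Since $(X,W)$ has density $f_X(x)f_U(w-x)$, model (1.1) gives

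$$E\{Yf_W(W)\mid W\}=T(gf_X)(W). \tag{2.3}$$

Given estimators $\hat f_X$ and $\hat f_W$, the explained sum of squares of a candidate function $\gamma$ is

$$S(\gamma)=\sum_{i=1}^n\big\{Y_i\hat f_W(W_i)-T(\gamma\hat f_X)(W_i)\big\}^2. \tag{2.4}$$

For $\gamma=g(\cdot|\alpha,m)$ this is criterion (2.7) of HPT with unit weights, the one used in their theorem.

## 3. Theoretical Properties

Write $\mathrm{TV}$ for total variation over the real line. Like HPT we take $g$ to be supported on $[a,b]$, and without loss of generality it is right-continuous. Put $B_1=\mathrm{TV}(g)$ and $B_2=\sup|g|$. Fix any $B_3>\max(B_1,B_2)$ and any $c<a$, $d>b$. Let $\mathcal G_m$ be the set of functions $\gamma$ of the form (2.1) such that

$$\gamma=0\ \text{ outside }[c,d],\qquad \sup|\gamma|\le B_3,\qquad \mathrm{TV}(\gamma)\le B_3. \tag{3.1}$$

Their coefficient vectors form the set $\mathcal A_m$ of HPT.

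**Assumption A1.** (a) $f_X$ is bounded, and the distribution of $X$ has support $[a,b]$; (b) $f_W>0$ on $\mathbb R$; (c) $B_1<\infty$; (d) $\hat g$ is a measurable minimiser of $S$ over $\mathcal G_m$; (e) the zeros of $f_U^{Ft}$ form an at most countable set; (f) $V$ is bounded.

**Assumption A2.** (a) $\|\hat f_X-f_X\|\to0$ and $\sup|\hat f_W-f_W|\to0$ in probability; (b) $m\to\infty$.

**Remark 1.** HPT assume in addition that $f_X$ is continuous and of bounded variation, that the density estimators converge at a rate $n^{-r}$, and that $2^m=o(n^r)$. None of these is needed here.

**Remark 2.** The integral $\int_{[a,b]}|dg|$ by which HPT define $B_1$ must be understood to include the jumps of $g$ at $a$ and $b$, as ours does. Otherwise one could take $g(x)=1+x/10$ on $[0,1]$ and $B_3=1.2$, although a continuous function satisfying (3.1) never exceeds $B_3/2=0.6$.

**Assumption A3.** Either (a) $\int f_U^2<\infty$; or (b) there are random functions $\hat f_{X,-i}$, with $\hat f_{X,-i}$ independent of $W_i$, such that

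$$\epsilon_n=\max_{i\le n}\,\sup_{[a,b]}|\hat f_X-\hat f_{X,-i}|\to0\quad\text{in probability.}$$

**Remark 3.** Part (a) covers every bounded error density, including the Laplace density used throughout the numerical work of HPT. Part (b) holds for any uniformly consistent $\hat f_X$, on taking $\hat f_{X,-i}=f_X$. It also applies to the estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990),

$$\hat f_X(x)=\frac1{nh}\sum_{i=1}^nK_U\Big(\frac{x-W_i}h\Big),\qquad K_U(u)=\frac1{2\pi}\int e^{-itu}\frac{K^{Ft}(t)}{f_U^{Ft}(t/h)}\,dt,$$

with nonrandom bandwidth $h\le1$. Deleting the $i$th summand gives $\epsilon_n\le\sup|K_U|/(nh)$. In the ordinary smooth case, where $|f_U^{Ft}(t)|\ge C(1+|t|)^{-\beta}$ and $\int(1+|t|)^\beta|K^{Ft}(t)|\,dt<\infty$, we have $\sup|K_U|=O(h^{-\beta})$. Thus (b) follows from $nh^{\beta+1}\to\infty$, which is weaker than the usual variance condition $nh^{2\beta+1}\to\infty$.

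**Theorem 1.** *Under Assumptions* A1–A3, *for every* $q\in(0,\infty)$,

$$\int_a^b|\hat g-g|^q\to0\quad\text{in probability as }n\to\infty. \tag{3.2}$$

**Proposition 1.** *There are a model and estimators $\hat f_X$, $\hat f_W$ that satisfy* A1, A2 *and the further conditions of HPT, with $f_U\in L_p$ for all $1\le p<2$, for which* (3.2) *fails for every $q$.*

## 4. Proofs

### 4.1. Proof of Theorem 1

We need two lemmas, which are proved in Sections 4.2 and 4.3.

**Lemma 1.** *Under* A1 *and* A2, *the quantity $D_n=n^{-1}\sum_i\{T(|\hat f_X-f_X|)(W_i)\}^2$ tends to $0$ in probability if* A3 *holds.*

**Lemma 2.** *Under* A1(c) *and* A2(b) *there are functions $g_n$, belonging to $\mathcal G_m$ for all large $n$, such that $g_n\to g$ almost everywhere.*

*Step 1: Fixing the sample path.* With probability one, the empirical distribution of an independent and identically distributed sequence converges weakly to the common distribution (Varadarajan (1958)). That is, outside a single null set,

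$$n^{-1}\sum_{i=1}^nF(W_i,Y_i)\to E\{F(W,Y)\}\quad\text{for all bounded continuous }F. \tag{4.1}$$

By A2(a) and Lemma 1, any subsequence has a further subsequence along which, almost surely,

$$\sup|\hat f_W-f_W|\to0,\qquad D_n\to0. \tag{4.2}$$

It therefore suffices to prove that $\int_a^b|\hat g-g|^q\to0$ along this further subsequence, on each path satisfying (4.1) and (4.2). Fix such a path. The rest of the argument is deterministic.

*Step 2: The limit of the criterion.* Put $e_\gamma(w,y)=yf_W(w)-T(\gamma f_X)(w)$ and $s(\gamma)=E\{e_\gamma(W,Y)^2\}$. We claim that, for functions bounded in absolute value by $B_3$,

$$\gamma_n\to\gamma\ \text{ almost everywhere on }[a,b]\quad\Longrightarrow\quad n^{-1}S(\gamma_n)\to s(\gamma). \tag{4.3}$$

Let $u_n=(\gamma_n-\gamma)f_X$. The $i$th residual in $S(\gamma_n)$ differs from $e_\gamma(W_i,Y_i)$ by at most

$$|Y_i|\sup|\hat f_W-f_W|+B_3\,T(|\hat f_X-f_X|)(W_i)+\sup|Tu_n|.$$

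Since $Y$ is bounded, (4.2) shows that the mean squares over $i$ of the first two terms tend to zero. The third term also tends to zero, because $u_n\to0$ boundedly almost everywhere and, for every $M$,

$$\sup|Tu_n|\le M\int_a^b|u_n|+\sup|u_n|\int_{\{f_U>M\}}f_U .$$

Finally, $e_\gamma$ is continuous, and is bounded when $y$ is confined to the range of $Y$. Hence $n^{-1}\sum_ie_\gamma(W_i,Y_i)^2\to s(\gamma)$ by (4.1), and the triangle inequality for the Euclidean norm gives (4.3).

*Step 3: Limit points of $\hat g$.* Helly's selection theorem states that a sequence of functions on $[a,b]$, uniformly bounded in size and variation, has a subsequence converging pointwise to a function of bounded variation. By (3.1) it applies to every subsequence of the estimators $\hat g$. Let $\gamma$ be any limit obtained in this way. By bounded convergence, it is enough to show that $\gamma=g$ almost everywhere.

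For large $n$ we have $S(\hat g)\le S(g_n)$, with $g_n$ as in Lemma 2. Applying (4.3) to both sides gives $s(\gamma)\le s(g)$. Put $u=(\gamma-g)f_X$ on $[a,b]$, and $u=0$ elsewhere. By (2.3), $E\{e_g(W,Y)\mid W\}=0$, so

$$s(\gamma)=s(g)+E\{Tu(W)^2\}.$$

Therefore $Tu(W)=0$ almost surely, and A1(b) gives $u*f_U=0$ almost everywhere.

*Step 4: Identification.* Taking Fourier transforms, $u^{Ft}f_U^{Ft}=0$. By A1(e) the continuous function $u^{Ft}$ vanishes on a dense set, and hence everywhere. Thus $u=0$ almost everywhere, which means that $\gamma(X)=g(X)$ almost surely. By A1(a) the set $\{\gamma=g\}$ is then dense in $[a,b]$, so $\gamma-g$ vanishes at each of its continuity points. Having bounded variation, $\gamma-g$ is continuous outside a countable set. Hence $\gamma=g$ almost everywhere. $\square$

### 4.2. Proof of Lemma 1

Under A3(a), the Cauchy–Schwarz inequality gives $D_n\le\|\hat f_X-f_X\|^2\int f_U^2$, and the result follows.

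Under A3(b), put $\Delta_i=|\hat f_{X,-i}-f_X|$. Then $T(|\hat f_X-f_X|)\le\epsilon_n+T\Delta_i$, and $\max_i\|\Delta_i\|\to0$ in probability. By independence and Young's convolution inequality,

$$E\{T\Delta_i(W_i)^2\mid\Delta_i\}=\int(T\Delta_i)^2f_W\le\|\Delta_i\|^2\sup f_W .$$

Markov's inequality, applied to the terms with $\|\Delta_i\|\le\eta$, now shows that for every $\eta>0$,

$$P\Big\{n^{-1}\sum_iT\Delta_i(W_i)^2>\eta\Big\}\le P\Big(\max_i\|\Delta_i\|>\eta\Big)+\eta\sup f_W .$$

Let $n\to\infty$ and then $\eta\to0$. $\square$

### 4.3. Proof of Lemma 2

HPT use the truncated wavelet expansion of $g$ as an element of $\mathcal G_m$. Gibbs overshoot at a jump (Shim and Volkmer (1996)) can inflate its variation, so we use a different approximation, which works for every permitted $B_3$. We write $g$ approximately as a sum of steps, and replace each step by a nearly monotone ramp.

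*The ramp.* We first find a linear combination $R$ of the functions $\phi(x-j)$, and a constant $C$, such that

$$R=0\ \text{ on }(-\infty,-C],\qquad R=1\ \text{ on }[C,\infty),\qquad B_1\mathrm{TV}(R)\le B_3. \tag{4.4}$$

For Haar wavelets take $R(x)=I(x\ge0)$. Otherwise we use the identity

$$\sum_jj\,\phi(x-j)=x-\mu,\qquad\mu=\int x\phi(x)\,dx. \tag{4.5}$$

This is a standard consequence of smoothness (Cavaretta, Dahmen and Micchelli (1991)), and we recall the argument. Being differentiable with an integrable derivative, $\phi$ is absolutely continuous. So $\Phi=\phi^{Ft}$ and $\Phi'$ are both $o(1/|t|)$ at infinity. For nonzero $t\in2\pi\mathbb Z$, equation (2.2) gives $\Phi(t)=\Phi(2^lt)\to0$ as $l\to\infty$, and its derivative then gives $\Phi'(t)=2^l\Phi'(2^lt)\to0$. Hence the continuous periodic functions $\sum_j\phi(x-j)$ and $\sum_j(x-j)\phi(x-j)$ have no nonconstant Fourier terms. They equal $1$ and $\mu$, which proves (4.5).

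By (4.5), $Q(x)=\sum_{j\ge0}j\,\phi(x-j)$ differs from $(x-\mu)_+$ by a compactly supported function $\theta$ of bounded variation. For an integer $N\geq1$ put $R(x)=\{Q(x)-Q(x-N)\}/N$. This is a monotone ramp from $0$ to $1$, plus $\{\theta(x)-\theta(x-N)\}/N$. Thus $\mathrm{TV}(R)\le1+2\,\mathrm{TV}(\theta)/N$, and a sufficiently large fixed $N$ gives (4.4).

*The approximation.* With $\lambda=2^{m+1}\rho\to\infty$, define

$$g_n(x)=\sum_j\delta_j\,R(\lambda x-j),\qquad\delta_j=g\Big(\frac j\lambda\Big)-g\Big(\frac{j-1}\lambda\Big).$$

Since $\sum_j|\delta_j|\le B_1$, we have $\mathrm{TV}(g_n)\le B_3$. If $R$ is replaced by the indicator of $[0,\infty)$, the sum telescopes to $g(\lfloor\lambda x\rfloor/\lambda)$. Therefore

$$\big|g_n(x)-g(\lfloor\lambda x\rfloor/\lambda)\big|\le(1+\sup|R|)\sum_{j:\,|j-\lambda x|\le C}|\delta_j| .$$

The last sum has at most $2C+1$ terms, and involves only values of $g$ within distance $(C+1)/\lambda$ of $x$. So $g_n\to g$ at every continuity point of $g$, and $g_n$ vanishes outside $[c,d]$ for large $n$. In particular, $\sup|g_n|\le\mathrm{TV}(g_n)\le B_3$. Finally, $g_n$ is a compactly supported combination of the orthogonal functions $\phi(\lambda x-j)$, so only finitely many of them occur, and $g_n$ has the form (2.1). $\square$

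### 4.4. Proof of Proposition 1

This section is not used in the proof of Theorem 1. Take $f_X(x)=6x(1-x)$ on $[0,1]$, $g=1$ on $[0,1)$, $V$ bounded, $B_3=3$, and $m\to\infty$ as slowly as desired. Then $B_1=2$ and $B_2=1$. Let

$$f_U(u)=(4\pi|u|)^{-1/2}e^{-|u|},\qquad\text{so that}\qquad f_U^{Ft}(t)=\mathrm{Re}\,(1-it)^{-1/2}>0 .$$

Let $k$ be the first index for which $W_k\in J=(1/3,2/3)$; it is finite almost surely. Put $\xi(x)=\min\{f_U(W_k-x),M\}\,I(x\in J)$. Since $f_U$ is not square integrable near $0$, we can choose $M$ so that $\|\xi\|\ge n^2$. Then $\zeta=\xi/(n\|\xi\|)$ satisfies

$$\zeta\ge0,\qquad\|\zeta\|=1/n,\qquad T\zeta(W_k)\ge n .$$

Take $\hat f_W=f_W$ and $\hat f_X=f_X+\zeta\,I(k\le n)$. All the hypotheses of HPT hold.

Because $0\in\mathcal G_m$, we have $S(\hat g)\le S(0)=O(n)$. The $k$th residual is therefore $O(n^{1/2})$, and so is $T(\hat g\zeta)(W_k)$. It follows that, for large $n$, $\hat g<0.1$ at some point of $J$. If $\hat g$ also exceeded $0.9$ somewhere in each of $[0,1/3]$ and $[2/3,1]$, its total variation would exceed $0.9+0.8+0.8+0.9>B_3$. Hence $\hat g\le0.9$ throughout one of these intervals, and almost surely $\int_0^1|\hat g-g|^q\ge10^{-q}/3$ for all large $n$. $\square$
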